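\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wb}{\overline{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is Recombination Enough?\\ Tight Nonconvex Rates for Layer-wise Model Recombination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Model Recombination (FedMR) trains $K$ models, shuffles their layers after every round, and averages them only for deployment. Its convergence theorem, due to Hu et al., assumes strongly convex clients and bounded gradients, and shows no benefit from either $K$ or the shuffling. We determine the worst-case rate of FedMR on smooth nonconvex objectives, allowing heterogeneous clients, local steps and partial participation. The rate is governed by the smallest curvature $\lambda$ of the objective within a single layer. After $T$ steps, the squared gradient norm of the averaged model is of order $T^{-1/2}$, $T^{-1/3}$ or $1/\log T$ when $\lambda$ is positive, zero or negative. A Lipschitz Hessian and bounded fourth moments improve the first two rates to $(KT)^{-1/2}+T^{-2/3}$ and $T^{-2/5}$. We prove matching lower bounds, for constant learning rates when $\lambda>0$ and for general schedules otherwise. Without recombination, the rate is logarithmic even when $\lambda>0$, so shuffling layers saves exponentially many rounds. Under the Polyak--\L{}ojasiewicz condition, which includes the original strongly convex setting, we also obtain a last-iterate rate of $O(1/(KT)+1/T^2)$.
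\end{abstract}

\noindent\textbf{Keywords:} Federated Learning, Model Recombination, Nonconvex Optimization, Lower Bounds

\section{Introduction}

In Federated Learning (FL), clients train a shared model while keeping their data local. Local training moves their models apart, and Federated Averaging (FedAvg)~\cite{fedavg} brings them back together after every round. Hu et al.~\cite{fedmr} proposed FedMR as an alternative. Its server keeps $K$ models and randomly permutes the $K$ copies of each layer. Their experiments show that the average of these models can be more accurate than the output of FedAvg.

The theory of FedMR is much narrower than these experiments. For $L$-smooth, $\mu$-strongly convex clients whose stochastic gradients have second moment at most $G^2$, Theorem~1 of~\cite{fedmr} states an optimality gap of
\begin{equation}\label{eq:old}
O\!\left(\frac{L\,\bigl(L\Gamma+(E-1)^2G^2\bigr)}{\mu^2T}\right)
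\end{equation}
plus an initialization term. Here $E$ is the number of local steps per round, $T$ is the total number of steps per model, and $\Gamma$ measures heterogeneity. This bound does not decrease with $K$, and the nonconvex case is studied only empirically. Moreover, the argument uses only two invariants of shuffling, which also hold when nothing is shuffled.\footnote{The argument also has a gap. The last step of Lemma~A.1 in~\cite{fedmr} bounds $(\phi\eta_tL+\phi+2\eta_t^2L)\Gamma$ by $10\eta_t^2L\Gamma$, where $\phi\ge\eta_t$. This fails if $\Gamma>0$ and $\eta_t<1/(10L)$. In addition, strong convexity and bounded gradients cannot both hold on the whole space. Our proofs do not rely on that theorem.} This leaves a basic question: \textit{on which objectives can recombination replace aggregation, and how fast does it converge?}

Our answer rests on a third property of shuffling: the layers of a recombined model are independent. As a result, curvature between different layers cancels, to first order, from the evolution of the distance between the models. Only curvature within a layer remains. Our contributions are as follows:
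\begin{itemize}
\item We prove that FedMR converges on smooth nonconvex objectives at the rates in Table~\ref{tab:rates} (Theorem~\ref{thm:main}).
\item We strengthen~\eqref{eq:old} by removing the gradient bound and reducing $E^2$ to $E$. We extend it to Polyak--\L{}ojasiewicz (PL) objectives, with linear speedup in $K$ under a Lipschitz Hessian (Theorem~\ref{thm:pl}).
\item We prove a matching lower bound for every entry of Table~\ref{tab:rates} (Theorem~\ref{thm:lower}).
\item We show an exponential separation between shuffling layers and shuffling whole models (Corollary~\ref{cor:twin}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case order of $\E\|\nabla f(\wb)\|^2$ for FedMR, with $E$ and the problem constants fixed. The lower bounds in the first row concern constant learning rates.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Curvature within a layer & Smooth & With Assumption~\ref{as:hess} (Lipschitz Hessian)\\
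\midrule
$\lambda>0$ & $T^{-1/2}$ & $(KT)^{-1/2}+T^{-2/3}$\\
$\lambda=0$ & $T^{-1/3}$ & $T^{-2/5}$\\
$\lambda<0$ & $1/\log T$ & $1/\log T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest analyses fall into four groups.

\textit{Aggregation-based methods} contract the distance between models explicitly. The analysis in~\cite{fedmr} follows that of FedAvg by Li et al.~\cite{li}. For nonconvex objectives and fixed $E$, the standard FedAvg bound is $O((KT)^{-1/2}+T^{-2/3})$~\cite{scaffold,koloskova}. Mosaic Learning~\cite{mosaic} routes model fragments independently, but still averages them by gossip.

\textit{One-shot averaging methods} average independent runs once. Zhang, Duchi and Wainwright~\cite{zdw} identified the importance of Hessian smoothness for this approach. Spiridonoff et al.~\cite{osa} proved a mean squared error of $O(1/(KT))+o(1/T)$ for PL objectives with a unique minimizer, identical clients and sub-Gaussian noise. They need second derivatives only near the minimizer. Theorem~\ref{thm:pl} assumes more about curvature, but has an explicit remainder and allows heterogeneous clients and multiple minimizers. Nonconvex examples on which one-shot averaging fails appear in~\cite{when}.

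\textit{Shuffling-based methods} include FedMR and WASH~\cite{wash}. Both papers note that shuffling preserves the distance to the mean, and the WASH experiments indicate that shuffled models nevertheless stay close. In model merging, Li, Han and Ji~\cite{brr} show that regrouping independently at each layer removes cross-layer covariances from a linearized error.

\textit{Product-measure methods} arise in mean-field variational inference. Lacker~\cite{lacker} studies gradient flows restricted to product measures, and FedMR can be viewed as a particle method of this kind. The particle analyses of~\cite{pavi,nv} concern the approximation of a distribution. They assume joint strong convexity, either exactly or up to an additive defect.

We borrow several tools. Blockwise convexity is classical in coordinate descent~\cite{xuyin}. Combining a Lipschitz Hessian with fourth moments is standard for local SGD~\cite{fedac,glasgow}. Hard instances that contain a long slope and depend on the learning rates were used for SGD by Drori and Shamir~\cite{drori}. We know of no earlier nonconvex rate or lower bound for FedMR.

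\section{Motivation}
\subsection{Intuition}

\textbf{Training without Recombination.}
Consider a saddle with two scalar layers and Hessian
\[
A=\begin{pmatrix}1&2\\2&1\end{pmatrix}.
\]
Let $\Sigma$ be the empirical covariance of the $K$ models and let $D=\operatorname{tr}\Sigma$. A gradient step of size $\eta$ changes $D$ by $-2\eta\operatorname{tr}(A\Sigma)+O(\eta^2D)$. Since $A$ has the eigenvalue $-1$, independently trained models separate exponentially fast. They may settle in different valleys, in which case their average need not be stationary.

\medskip\noindent
\textbf{Effect of Recombination.}
Shuffling preserves the diagonal of $\Sigma$ and makes its off-diagonal entries zero in expectation. The next gradient step therefore changes $D$ by $-2\eta D+O(\eta^2D)$ in expectation. The same step that separated the models now brings them together.

\section{Analysis of FedMR}
\subsection{Overview of FedMR}

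There are $N$ clients and the objective is $f=\frac1N\sum_{i=1}^Nf_i$. A model is a vector partitioned into layers. We fix $2\le K\le N$ and start all $K$ models at $w_0$. Round $r=0,\dots,R-1$ has three steps.
\begin{itemize}
\item \textbf{Step 1 (Dispatching):} The server draws a uniformly random ordered list $i_1,\dots,i_K$ of distinct clients and sends $w_r^k$ to client $i_k$.
\item \textbf{Step 2 (Local Training):} Client $i_k$ takes $E$ SGD steps with learning rate $\eta_r$ and returns $v_{r+1}^k$.
\item \textbf{Step 3 (Recombination):} The server applies an independent uniform permutation to the $K$ copies of each layer, which gives $w_{r+1}^1,\dots,w_{r+1}^K$.
\end{itemize}
All lists, samples and permutations are drawn independently. We write $T=RE$ and $h_r=E\eta_r$. The averaged model and the dispersion are
\[
\wb_r=\frac1K\sum_kw_r^k,\qquad D_r=\frac1K\sum_k\|w_r^k-\wb_r\|^2 .
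\]
The averaged model is never used in training.

\subsection{Convergence Analysis}

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(w_0)-f^\star\le\Delta$, where $f^\star=\inf f$.
\end{assumption}

\begin{assumption}\label{as:noise}
The stochastic gradients $g_i(w;\xi)$ are unbiased. With $p=2$, for all $i$ and $w$,
\[
\E\|g_i(w;\xi)-\nabla f_i(w)\|^p\le\sigma^p,\qquad
\frac1N\sum_j\|\nabla f_j(w)-\nabla f(w)\|^p\le\zeta^p .
\]
\end{assumption}

\begin{assumption}\label{as:layer}
For some $\lambda\in[-L,L]$, whenever $w$ and $w'$ differ in only one layer,
\[
\ip{\nabla f(w)-\nabla f(w')}{w-w'}\ge\lambda\|w-w'\|^2 .
\]
\end{assumption}

\begin{assumption}[used only where stated]\label{as:hess}
The Hessian $\nabla^2f$ is $Q$-Lipschitz, and Assumption~\ref{as:noise} holds with $p=4$.
\end{assumption}

Assumption~\ref{as:layer} always holds with $\lambda=-L$, and it holds with $\lambda=\mu$ if $f$ is $\mu$-strongly convex. It places no condition on individual clients. The next lemma is the basis of our upper bounds. Its first sentence is the invariance lemma of Hu et al.

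\begin{lemma}\label{lem:key}
Recombining fixed models $v^1,\dots,v^K$ into $w^1,\dots,w^K$ preserves their mean $\wb$ and their mean squared distance to any point. Moreover, let $d^k=w^k-\wb$ and $D=\frac1K\sum_k\|d^k\|^2$. Under Assumption~\ref{as:layer}, every fixed $z$ satisfies
\begin{equation}\label{eq:key}
\E\,\frac1K\sum_k\ip{d^k}{\nabla f(z+d^k)-\nabla f(z)}\ge\lambda D .
\end{equation}
\end{lemma}

For two models that differ in one layer, \eqref{eq:key} reduces to Assumption~\ref{as:layer}, so that assumption is also necessary for the lemma. Below, $\lesssim$ hides absolute constants, and
\[
\nu=\zeta+\frac{2\sigma}{\sqrt E},\qquad
V=\frac{\sigma^2}{KE}+\frac{N-K}{N-1}\cdot\frac{\zeta^2}{K}\le\frac{\nu^2}{K},\qquad
H=\frac{L^3\nu^2}{\lambda}+\frac{Q^2\nu^4}{\lambda^2}\quad(\lambda>0).
\]

\begin{theorem}[Nonconvex convergence of FedMR]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:layer} hold, and put $\G_R=\frac1R\sum_{r<R}\E\|\nabla f(\wb_r)\|^2$. Each bound below holds for a constant learning rate given in the proof.
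\begin{enumerate}
\item[(a)] If $\lambda>0$, then $\G_R\lesssim\sqrt{\frac{L^2\Delta\nu^2}{\lambda R}}+\frac{L^2\Delta}{\lambda R}$. Under Assumption~\ref{as:hess},
\[
\G_R\lesssim\sqrt{\frac{L\Delta V}{R}}+\Bigl(\frac{H\Delta^2}{R^2}\Bigr)^{1/3}+\frac{L^2\Delta}{\lambda R}.
\]
\item[(b)] If $\lambda=0$, then $\G_R\lesssim\bigl(\frac{L^2\Delta^2\nu^2}{R}\bigr)^{1/3}+\frac{L\Delta+\nu^2}{\sqrt R}$. Under Assumption~\ref{as:hess},
\[
\G_R\lesssim\Bigl(\frac{Q\Delta^2\nu^2}{R}\Bigr)^{2/5}+\frac{L\Delta+\nu^2}{\sqrt R}.
\]
\item[(c)] If $\lambda<0$, $R\ge2$ and $\sqrt R\ge2(L/|\lambda|)\log R$, then
\[
\G_R\lesssim\frac{|\lambda|\Delta}{\log R}+\frac{L^2\nu^2\log^2R}{\lambda^2\sqrt R}.
\]
\end{enumerate}
\end{theorem}

The bounds depend on neither the dimension nor the number of layers. The second bound in (a) has the same order in $K$ and $R$ as the standard FedAvg bound, although FedMR never averages during training. We next consider the last iterate, which is the subject of~\eqref{eq:old}.

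\begin{theorem}[Last-iterate convergence of FedMR]\label{thm:pl}
Let Assumptions~\ref{as:smooth}--\ref{as:layer} hold, and suppose that $\|\nabla f\|^2\ge2\mu(f-f^\star)$ with $0<\mu\le\lambda$. Set $\gamma=52L^2/(\lambda\mu)$, $\eta_r=4/(\mu E(r+\gamma))$ and $R'=R+\gamma$.
\begin{enumerate}
\item[(a)] We have $\E f(\wb_R)-f^\star\lesssim\frac{L^2\nu^2}{\lambda\mu^2R'}+(\gamma/R')^4\Delta$.
\item[(b)] Under Assumption~\ref{as:hess},
\[
\E f(\wb_R)-f^\star\lesssim\frac{LV}{\mu^2R'}+\frac{H}{\mu^3R'^2}+\Bigl(\frac{\gamma}{R'}\Bigr)^4\Delta .
\]
\item[(c)] If $f$ is $\mu$-strongly convex with minimizer $w^\star$ and we take $\lambda=\mu$, then, without Assumption~\ref{as:hess},
\[
\E f(\wb_R)-f^\star\lesssim\frac{L(\sigma^2+E\zeta^2)}{\mu^2T}+\Bigl(\frac{\gamma}{R'}\Bigr)^4L\|w_0-w^\star\|^2 .
\]
\end{enumerate}
\end{theorem}

A gradient bound $G$ allows $\sigma=\zeta=G$ in Assumption~\ref{as:noise}. Part (c) thus reduces the dependence on $E$ in~\eqref{eq:old} from quadratic to linear, and part (b) divides the leading term by $K$. With full participation, that term is $L\sigma^2/(\mu^2KT)$ and does not involve heterogeneity. Appendix~\ref{app:upper} proves Lemma~\ref{lem:key} and both theorems.

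\section{Lower Bounds and Comparisons}
\subsection{Tightness of the Rates}

\begin{theorem}[Lower bounds for FedMR]\label{thm:lower}
Fix $L,\Delta,\sigma,Q>0$ and $\lambda\in[-L,L/4]$. Let $\Psi$ be either entry in the corresponding row of Table~\ref{tab:rates}. There are $c>0$ and $T_0$, depending only on these five numbers, with the following property. Take $T=RE\ge T_0$, $2\le K\le N$, and any deterministic learning rates in $(0,1/L]$, constant if $\lambda>0$. Then some problem with identical clients satisfies Assumptions~\ref{as:smooth}--\ref{as:layer}, and also Assumption~\ref{as:hess} if $\Psi$ is in the last column, and has
\[
\min_{0\le r\le R}\E\|\nabla f(\wb_r)\|^2\ge c\,\Psi .
\]
\end{theorem}

In particular, smoothness alone gives FedMR no worst-case speedup in $K$. With $\lambda>0$ and Assumption~\ref{as:hess}, the speedup is linear until $K$ reaches order $T^{1/3}$, and then it saturates.

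\subsection{Comparison with Independent Training}

Hu et al.\ compare FedMR with \emph{Indep}, which permutes whole models, and observe that the average of the Indep models performs poorly. To prove a separation, we associate with any problem its \emph{twin problem}
\[
F_i(w',w'')=f_i\Bigl(\frac{w'+w''}{\sqrt2}\Bigr)+L\|w'-w''\|^2 .
\]
It has two layers $w',w''$, both initialized at $w_0/\sqrt2$.

\begin{corollary}\label{cor:twin}
\leavevmode
\begin{enumerate}
\item[(a)] Take any problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}, and run FedMR on its twin. The points $(\wb_r'+\wb_r'')/\sqrt2$ satisfy Theorem~\ref{thm:main}(a) for $f$, with $\lambda$ replaced by $L$.
\item[(b)] Consider two-layer problems satisfying Assumptions~\ref{as:smooth}--\ref{as:hess} with $\lambda=L/4$, and fix $E$ and the problem constants. FedMR attains $\G_R=O((KT)^{-1/2}+T^{-2/3})$ on all of them. For any deterministic learning rates in $(0,1/L]$, Indep has $\min_r\E\|\nabla f(\wb_r)\|^2=\Omega(1/\log T)$ on one of them.
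\end{enumerate}
\end{corollary}

To guarantee a squared gradient norm of $\eps$ at the averaged model, Indep therefore needs $e^{\Omega(1/\eps)}$ rounds, while FedMR needs $O(K^{-1}\eps^{-2}+\eps^{-3/2})$. Part (a) shows that the class $\lambda>0$ contains a copy of every smooth nonconvex problem, at twice the model size. The penalty resembles elastic averaging~\cite{easgd}, and in effect lets the clients average pairs of models. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:twin}.

\subsection{Discussions}
\subsubsection{Layer Partitioning}
Refining the partition cannot decrease the best $\lambda$ in Assumption~\ref{as:layer}, so it can only move a problem upward in Table~\ref{tab:rates}. This is consistent with the ablation in~\cite{fedmr}, where coarser partitions perform worse. Our results concern optimization and do not establish the generalization gains reported there.

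\subsubsection{Limitations}
The rates are tight in $T$ and $K$. We do not claim tightness in the other parameters or in Theorem~\ref{thm:pl}. The lower bounds use state-dependent noise, as Assumption~\ref{as:noise} permits. They need at most three layers when $\lambda\ne0$, but $20T+1$ layers when $\lambda=0$, where the rate at fixed depth remains open. Finally, like~\cite{fedmr}, we assume global smoothness. Deep linear networks with a convex loss and weight decay satisfy the inequality in Assumption~\ref{as:layer} with $\lambda>0$, but are smooth only on bounded sets.

\section{Conclusion}
Recombination does not itself reduce the distance between models. It makes their layers independent, so that local training reduces this distance whenever the objective is strongly convex in each layer. This observation yields nonconvex guarantees for FedMR, linear speedup, and an exponential advantage over independent training. The lower bounds show that the sign of the curvature within a layer determines the worst-case rate.

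\appendix
\section{Proof of the Convergence Rates}\label{app:upper}
\subsection{Notations}

Let $p=4$ when Assumption~\ref{as:hess} is used, and $p=2$ otherwise. For a random vector $X$, write $\|X\|_p=(\E\|X\|^p)^{1/p}$. Put $P_r=\|D_r\|_{p/2}$, so that $P_0=0$ and $\E D_r\le P_r$.

Fix a round $r$ with $hL\le1/8$ and omit its index. Let $\F$ be the history just before the shuffle that produces $w_r^1,\dots,w_r^K$, and let $\F'$ also include that shuffle. For $r=0$ we may insert a shuffle, since it has no effect. By the invariants in Lemma~\ref{lem:key}, $\wb$ and $D$ are $\F$-measurable. So is the reference path
\[
z_0=\wb,\qquad z_{e+1}=z_e-\eta\nabla f(z_e).
\]
Put $d^k=w^k-z_0$. Let $y_e^k$ be the local iterates of model $k$, with stochastic gradients $g_e^k$. We decompose $g_e^k-\nabla f(z_e)=a_e^k+b_e^k+c_e^k+s_e^k$, where
\begin{align*}
a_e^k&=\nabla f(z_e+d^k)-\nabla f(z_e),&
b_e^k&=\nabla f_{i_k}(y_e^k)-\nabla f_{i_k}(z_e+d^k),\\
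c_e^k&=\nabla f_{i_k}(z_e+d^k)-\nabla f(z_e+d^k),&
s_e^k&=g_e^k-\nabla f_{i_k}(y_e^k).
\end{align*}
Dropping $e$ denotes the average over $0\le e<E$, and a bar denotes the further average over $k$. With $U^k=a^k+b^k+c^k+s^k$, we have
\begin{equation}\label{eq:path}
y_e^k-z_e-d^k=-\eta\sum_{j<e}(a_j^k+b_j^k+c_j^k+s_j^k),\qquad
v_{r+1}^k=z_E+d^k-hU^k .
\end{equation}
Given $\F'$, both $c^k$ and $s^k$ have mean zero. Finally, set $M_k=L\|d^k\|+\nu$ and $M=L\sqrt D+\nu$. Then $\frac1K\sum_kM_k^2\le M^2\le2(L^2D+\nu^2)$.

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
The invariants hold layer by layer, because a permutation only reorders a sum.

Fix $k$ and write $d=d^k$. Its layers $d_l$ are independent, and each is uniform on the $K$ centered copies of layer $l$. Hence $\E d_l=0$ and $\E\|d\|^2=D$. Let $d^{(l)}$ be $d$ with layer $l$ set to zero, and let $\nabla_l$ denote the gradient in that layer. By independence, $\E\ip{d_l}{\nabla_lf(z+d^{(l)})}=0$. Also $\E\ip{d}{\nabla f(z)}=0$. Assumption~\ref{as:layer} now gives
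\[
\E\ip{d}{\nabla f(z+d)-\nabla f(z)}
=\sum_l\E\ip{d_l}{\nabla_lf(z+d)-\nabla_lf(z+d^{(l)})}\ge\lambda D.\qedhere
\]
\end{proof}

\subsection{Key Lemmas}

\begin{lemma}[Local training]\label{lem:local}
Conditionally on $\F'$, we have $\|b^k\|_p\le\frac87hLM_k$ and $\|U^k\|_p\le\frac87M_k$.
\end{lemma}
\begin{proof}
We have $\|a_e^k\|\le L\|d^k\|$ and $\|c_e^k\|_p\le\zeta$. The martingale $S_e=\sum_{j<e}s_j^k$ satisfies $\E\|S_e\|^2\le e\sigma^2$. For $p=4$, the inequality
\[
\|S+s\|^4\le\|S\|^4+4\|S\|^2\ip Ss+8\|S\|^2\|s\|^2+3\|s\|^4
\]
gives $\E\|S_{e+1}\|^4\le\E\|S_e\|^4+(8e+3)\sigma^4$, so $\E\|S_e\|^4\le4e^2\sigma^4$. In both cases $\|S_e\|_p\le2\sigma\sqrt E$ for $e\le E$. Smoothness and~\eqref{eq:path} give $b_0^k=0$ and
\[
\|b_e^k\|_p\le hL\bigl(M_k+\max_{j<e}\|b_j^k\|_p\bigr).
\]
Since $hL\le1/8$, induction yields $\|b_e^k\|_p\le\frac87hLM_k\le\frac17M_k$. Together with $\|a^k+c^k+s^k\|_p\le M_k$, this proves both claims.
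\end{proof}

\begin{lemma}[Dispersion]\label{lem:disp}
$P_{r+1}\le(1-2h\lambda+13h^2L^2)P_r+13h^2\nu^2$.
\end{lemma}
\begin{proof}
Put $X=\frac1K\sum_k\ip{d^k}{U^k}$ and $Y=\frac1K\sum_k\|U^k\|^2$. The mean minimizes the mean squared distance, so~\eqref{eq:path} gives
\begin{equation}\label{eq:D}
0\le D_{r+1}\le\frac1K\sum_k\|d^k-hU^k\|^2=D-2hX+h^2Y .
\end{equation}
Condition on $\F$. Apply Lemma~\ref{lem:key} at each $z_e$ to the terms $a^k$, and apply Lemma~\ref{lem:local} and Cauchy--Schwarz to the terms $b^k$. This gives
\[
\E X\ge\lambda D-\tfrac87hL\sqrt D\,M\ge\lambda D-\tfrac87hM^2,\qquad
\|Y\|_{p/2}\le\tfrac{64}{49}M^2 .
\]
We claim that $\|D_{r+1}\|_{p/2}\le D-2h\E X+3h^2\|Y\|_{p/2}$. For $p=2$ this follows from~\eqref{eq:D}. For $p=4$, let $t=-2h\E X+2h^2\E Y$. Then $D+t\ge0$ by~\eqref{eq:D}. Since $X^2\le DY$,
\[
\E(D-2hX)^2\le D^2+2Dt\le(D+t)^2 ,
\]
and the claim follows from~\eqref{eq:D} by Minkowski's inequality.

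Because $\frac{16}7+\frac{192}{49}<\frac{13}2$, the conditional norm of $D_{r+1}$ is at most $(1-2h\lambda+13h^2L^2)D+13h^2\nu^2$. The coefficient of $D$ is positive, so taking the unconditional norm finishes the proof.
\end{proof}

\begin{lemma}[One round of descent]\label{lem:desc}
Let $B(P)=L^2P$ if $p=2$, and $B(P)=Q^2P^2/4$ if $p=4$. Then
\[
\E f(\wb_{r+1})\le\E f(\wb_r)-\frac h2\E\|\nabla f(\wb_r)\|^2
+h\bigl(3LVh+15L^2\nu^2h^2+5L^3hP_r+6B(P_r)\bigr).
\]
\end{lemma}
\begin{proof}
Condition on $\F$. Put $g=\nabla f(\wb)$, $\tilde g=\frac1E\sum_{e<E}\nabla f(z_e)$ and $Z=\bar c+\bar s$. Then
\[
\wb_{r+1}=\wb-h(\tilde g+\bar a+\bar b+Z),\qquad \E Z=0 .
\]
By induction, $\|\nabla f(z_e)-g\|\le hL\cdot\frac87\|g\|\le\frac17\|g\|$. Hence $\|\tilde g-g\|\le\frac17\|g\|$.

Given $\F'$ and the client list, $\bar s$ is centered and has second moment at most $\sigma^2/(KE)$. In particular, it is orthogonal to $\bar c$. If every $d^k$ is replaced by $0$, then $\bar c$ becomes the mean of $K$ vectors drawn without replacement from $N$ vectors with sum zero and mean square at most $\zeta^2$. Its second moment is then at most $\frac{N-K}{K(N-1)}\zeta^2$. The replacement changes $c^k$ by the centered version of a vector of norm at most $L\|d^k\|$. It therefore changes $\bar c$ by at most $L\sqrt D$ in $\|\cdot\|_2$, and
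\[
\E\|Z\|^2\le2V+2L^2D .
\]

Let $\beta=\|\bar a+\bar b\|_2$. Smoothness and $\|g\|\beta\le\frac1{10}\|g\|^2+\frac52\beta^2$ give
\begin{align*}
\E f(\wb_{r+1})-f(\wb)
&\le-\tfrac67h\|g\|^2+h\|g\|\beta+\tfrac32Lh^2\bigl(\tfrac{64}{49}\|g\|^2+\beta^2+\E\|Z\|^2\bigr)\\
&\le-\tfrac h2\|g\|^2+\tfrac{43}{16}h\beta^2+3Lh^2(V+L^2D).
\end{align*}
By Lemma~\ref{lem:local},
\[
\tfrac{43}{16}\beta^2\le6\E\|\bar a\|^2+15h^2L^2(L^2D+\nu^2)\le6\E\|\bar a\|^2+2hL^3D+15h^2L^2\nu^2 .
\]
We always have $\|\bar a\|^2\le L^2D$. Under Assumption~\ref{as:hess}, $\|a_e^k-\nabla^2f(z_e)d^k\|\le\frac Q2\|d^k\|^2$. Since $\sum_kd^k=0$, this gives $\|\bar a\|\le QD/2$. Taking full expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Suppose that $h$ is constant and $P_r\le P$ for $r<R$. Summing Lemma~\ref{lem:desc} gives
\begin{equation}\label{eq:master}
\G_R\lesssim\frac{\Delta}{hR}+LVh+L^2\nu^2h^2+L^3hP+B(P).
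\end{equation}

(a) Let $h_*=\lambda/(13L^2)$. For $h\le h_*$, Lemma~\ref{lem:disp} gives
\begin{equation}\label{eq:contract}
P_{r+1}\le(1-h\lambda)P_r+13h^2\nu^2 ,
\end{equation}
so we may take $P=13h\nu^2/\lambda$. For $p=2$, \eqref{eq:master} becomes $\G_R\lesssim\Delta/(hR)+L^2\nu^2h/\lambda$. For $p=4$, it becomes $\G_R\lesssim\Delta/(hR)+LVh+Hh^2$. Choose, respectively,
\[
h=\min\Bigl\{h_*,\sqrt{\tfrac{\lambda\Delta}{L^2\nu^2R}}\Bigr\},\qquad
h=\min\Bigl\{h_*,\sqrt{\tfrac{\Delta}{LVR}},\bigl(\tfrac{\Delta}{HR}\bigr)^{1/3}\Bigr\}.
\]

For the remaining cases, let $h_*=1/(8L\sqrt R)$. For $h\le h_*$ and $r\le R$, Lemma~\ref{lem:disp} gives
\[
P_r\le13h^2\nu^2R\,e^{2|\lambda|hR+13/64}\le P:=16h^2\nu^2R\,e^{2|\lambda|hR}.
\]
Also, $LVh+L^2\nu^2h^2+L^3\nu^2h^3R\lesssim\nu^2/\sqrt R$.

(b) Here $\G_R\lesssim\Delta/(hR)+\nu^2/\sqrt R+B(16h^2\nu^2R)$. For $p=2$ and $p=4$, choose, respectively,
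\[
h=\min\Bigl\{h_*,\bigl(\tfrac{\Delta}{L^2\nu^2R^2}\bigr)^{1/3}\Bigr\},\qquad
h=\min\Bigl\{h_*,\bigl(\tfrac{\Delta}{Q^2\nu^4R^3}\bigr)^{1/5}\Bigr\}.
\]

(c) Take $h=\log R/(4|\lambda|R)$, which is at most $h_*$ by hypothesis. Then $P=\nu^2\log^2R/(\lambda^2\sqrt R)$, and~\eqref{eq:master} with $p=2$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pl}}
\begin{proof}
Write $t=r+\gamma$. For nonnegative $x_r,a,b$,
\begin{equation}\label{eq:rec}
x_{r+1}\le\Bigl(1-\frac4t\Bigr)x_r+\frac a{t^2}+\frac b{t^3}\ \text{ for all }r
\quad\Longrightarrow\quad
x_r\le\Bigl(\frac\gamma t\Bigr)^4x_0+\frac at+\frac b{t^2}.
\end{equation}
This follows by induction from $(t+1)^{-j}\ge t^{-j}(1-j/t)$ for $j=1,2,4$.

The schedule has $h_r\le\lambda/(13L^2)$, so~\eqref{eq:contract} holds in every round. Also $1-h_r\lambda/2\le1-2/t\le h_{r+1}/h_r$. Induction therefore gives $P_r\le26h_r\nu^2/\lambda$.

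Let $x_r=\E f(\wb_r)-f^\star$. Lemma~\ref{lem:desc} and the PL inequality give
\[
x_{r+1}-(1-\mu h_r)x_r\lesssim
\begin{cases}L^2\nu^2h_r^2/\lambda,&p=2,\\ LVh_r^2+Hh_r^3,&p=4.\end{cases}
\]
Since $\mu h_r=4/t$, parts (a) and (b) follow from~\eqref{eq:rec}.

For (c), use the reference path $z_e\equiv w^\star$. Thus $d^k=w^k-w^\star$, and we replace $D_r$ by $D_r^\star=\frac1K\sum_k\|w_r^k-w^\star\|^2$, which shuffling also preserves. Lemma~\ref{lem:local} and~\eqref{eq:D} remain valid. Strong convexity gives $\ip{d^k}{a^k}\ge\mu\|d^k\|^2$, which replaces~\eqref{eq:key} in the proof of Lemma~\ref{lem:disp}. Hence
\[
\E D_{r+1}^\star\le(1-\mu h_r)\E D_r^\star+13h_r^2\nu^2 .
\]
Apply~\eqref{eq:rec}, and use $f(\wb_R)-f^\star\le\frac L2D_R^\star$ and $\nu^2/R\le(8\sigma^2+2E\zeta^2)/T$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

In the hard instance, the models descend a slope while the noise spreads them over a sphere. The slope ends for points on the sphere, but it continues near the center, where their average lies.

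\subsection{Construction}

We now index learning rates by SGD steps, as $\eta_0,\dots,\eta_{T-1}$, and put $\tau_t=\sum_{j<t}\eta_j$. Fix two $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\varphi$ is nondecreasing, equals $-1$ on $(-\infty,3/4]$, and equals $0$ on $[0.9,\infty)$;
\item $\psi$ is convex, equals $0$ on $(-\infty,0]$, and has $\psi'=1$ on $[1,\infty)$.
\end{itemize}
A model consists of $m$ planar layers $x=(x_1,\dots,x_m)$ and a scalar layer $z$. For $\eps>0$ and $\rho\ge\ell>0$, every client has the objective
\[
f(x,z)=W(x,z)+\sum_{l=1}^mq(x_l),\qquad
W=\sqrt\eps\,\ell\,\bigl[\varphi(s)+\psi(z/\ell-\varphi(s))\bigr],\qquad s=\frac{\|x\|^2}{\rho^2}.
\]
The function $q$ is radial, so that $\nabla q(u)=\kappa(\|u\|)u$ for a scalar function $\kappa$. The initial point is $x=0$, $z_0=\Delta/(2\sqrt\eps)$.

The gradient noise in layer $x_l$ is $\sigma/\sqrt m$ times a unit vector perpendicular to $x_l$, with an independent fair sign. At $x_l=0$ we use a fixed unit vector. There is no noise in $z$. If $\lambda\le0$, all noise is switched off on $\{z\le z_0/2\}$. The noise is centered and has norm at most $\sigma$, so both moment assumptions hold.

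Let $t_1$ be the first $t\le T$ with $\tau_t\ge\Delta/(4\eps)$, and let $t_1=\infty$ if there is none. Put $\sigma_t=0$ if $\lambda\le0$ and $t\ge t_1$, and $\sigma_t=\sigma$ otherwise. Define
\begin{equation}\label{eq:S}
S_0=0,\qquad S_{t+1}=\Bigl(1-\eta_t\kappa\bigl(\sqrt{S_t/m}\bigr)\Bigr)^2S_t+\eta_t^2\sigma_t^2 .
\end{equation}

\subsection{Key Lemmas}

\begin{lemma}\label{lem:W}
There is an absolute constant $C\ge\sup\psi''$ such that the following hold.
\begin{enumerate}
\item[(i)] If $z\ge\ell$ or $s\ge0.9$, then $\nabla_xW=0$ and $\partial_zW=\sqrt\eps\,\psi'(z/\ell)$.
\item[(ii)] If $z\ge0$ and $s\le3/4$, then $\partial_zW=\sqrt\eps$.
\item[(iii)] $\|\nabla^2W\|\le C\sqrt\eps/\ell$ and $\|\nabla^3W\|\le C\sqrt\eps/\ell^2$ in operator norm.
\item[(iv)] $W$ is convex in $z$, and $\nabla^2_{x_l}W\succeq-C\sqrt\eps\,\ell\rho^{-4}\|x_l\|^2\,\mathbf 1\{\|x_l\|\le\rho\}\,I$.
\item[(v)] $W(0,z_0)-\inf W\le\Delta/2+\sqrt\eps\,\ell$.
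\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega(s,y)=\varphi(s)+\psi(y-\varphi(s))$. Then $\omega_y=\psi'(y-\varphi(s))$ and $\omega_s=\varphi'(s)(1-\omega_y)\ge0$. This gives (i), (ii) and convexity in $z$.

The derivatives of $\omega$ of orders one to three are bounded, and those involving $s$ vanish for $s\ge0.9$. On $\|x\|\le\rho$ we have $\|\nabla s\|\le2/\rho$ and $\nabla^2s=2I/\rho^2$. The chain rule and $\rho\ge\ell$ give (iii). Part (iv) follows from
\[
\nabla^2_{x_l}W=\sqrt\eps\,\ell\,\bigl(2\omega_sI/\rho^2+4\omega_{ss}x_lx_l^\top/\rho^4\bigr).
\]
For (v), use $\omega\ge-1$ and $\psi(y)\le y$ for $y\ge0$.
\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that $\sqrt\eps\,\ell\le\Delta/4$, $C\sqrt\eps/\ell\le L$, and
\begin{equation}\label{eq:shell}
0.9\rho^2\le S_t\le\rho^2\qquad\text{for }t_1\le t\le T .
\end{equation}
Then the averaged model satisfies $\E\|\nabla f(\wb)\|^2\ge\eps/3$ at every step $t\le T$, for both FedMR and Indep.
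\end{lemma}
\begin{proof}
Define $z_{t+1}=z_t-\eta_t\sqrt\eps\,\psi'(z_t/\ell)$. Since $z_0/2\ge\ell$, we have $z_t=z_0-\sqrt\eps\,\tau_t>z_0/2$ for $t<t_1$, and $z_t\le z_0/2$ for $t\ge t_1$. Also $z_t\ge0$ throughout, because $\psi'(y)\le Cy$ for $y\ge0$ and $\eta_tC\sqrt\eps/\ell\le1$.

We claim that at step $t$ every copy of $z$ equals $z_t$, and every copy of each $x_l$ has squared norm $S_t/m$. If this holds at step $t$, then Lemma~\ref{lem:W}(i) applies to every model. Indeed, $z_t\ge\ell$ before $t_1$, and~\eqref{eq:shell} holds afterwards. Each copy of $x_l$ is thus multiplied by $1-\eta_t\kappa(\sqrt{S_t/m})$ and receives perpendicular noise. This gives~\eqref{eq:S}. Permutations preserve the claim, so it follows by induction.

Follow each copy of a layer through the permutations and attach its own sequence of signs to it. This does not change the law of the process. Each copy then depends only on its own signs, so the $K$ copies of $x_l$ are independent and centered. Consequently,
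\begin{equation}\label{eq:mean}
\E\|\bar x\|^2=S_t/K .
\end{equation}
For $t<t_1$, Lemma~\ref{lem:W}(i) gives $\partial_zf(\wb)=\sqrt\eps$. For $t\ge t_1$, we have $\E\|\bar x\|^2\le\rho^2/2$. By Markov's inequality, $\|\bar x\|^2\le\frac34\rho^2$ with probability at least $1/3$. On that event, Lemma~\ref{lem:W}(ii) gives $\partial_zf(\wb)=\sqrt\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Throughout, $c_0$ is small and $T$ is large in terms of $L,\Delta,\sigma,Q,\lambda$ only. In each case we will have $\sqrt\eps\,\ell\to0$ and $m(q(0)-\inf q)\le\Delta/4$. Lemma~\ref{lem:W}(v) then bounds the initial gap by $\Delta$. It remains to check the derivative bounds, Assumption~\ref{as:layer} and~\eqref{eq:shell}. If $t_1=\infty$, we take $\rho=\ell$ and~\eqref{eq:shell} is vacuous. We therefore specify $\rho$ only for $t_1\le T$.

\medskip\noindent
\textbf{Case 1: $\lambda>0$.} Let $\eta$ be the constant learning rate, and set
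\[
m=1,\qquad q(u)=\lambda\|u\|^2,\qquad
\ell^2=\frac{\Delta\sigma^2}{16\lambda\eps T},\qquad
\rho^2=\frac{\eta\sigma^2}{4\lambda(1-\lambda\eta)} .
\]
Since $t_1\le T$ forces $\eta\ge\Delta/(4\eps T)$, we have $\rho\ge\ell$. Equation~\eqref{eq:S} gives $S_t=\rho^2(1-(1-2\lambda\eta)^{2t})$. For $t\ge t_1$ and small $\eps$, we have $(1-2\lambda\eta)^{2t}\le e^{-\lambda\Delta/\eps}\le0.1$. This proves~\eqref{eq:shell}.

Here $\sqrt\eps\,\ell=O(T^{-1/2})$, $\sqrt\eps/\ell=O(\eps\sqrt T)$ and $\sqrt\eps/\ell^2=O(\eps^{3/2}T)$. Taking $\eps=c_0T^{-1/2}$ gives $C\sqrt\eps/\ell\le\lambda$. Taking $\eps=c_0T^{-2/3}$ gives this and also $C\sqrt\eps/\ell^2\le Q$. In either case, the curvature in $x$ is at least $\lambda$.

To obtain the same curvature for $z$, replace it by two scalar layers $z',z''$ with $z=(z'+z'')/\sqrt2$, and add $\frac\lambda2(z'-z'')^2$ to $f$. Starting from $z'=z''$, the trajectory and the gradient norms are unchanged. The objective now satisfies Assumption~\ref{as:layer} and has smoothness at most $3\lambda\le L$. Lemma~\ref{lem:trap} gives the lower bounds $T^{-1/2}$ and $T^{-2/3}$.

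For the term $(KT)^{-1/2}$, modify this instance by taking $W=\sqrt\eps\,\psi(z)$ and $\eps=(KT)^{-1/2}$. All assumptions hold for large $T$. Before $t_1$, the squared gradient norm is at least $\eps$. Since $W$ does not depend on $x$, equation~\eqref{eq:mean} still holds. For $t\ge t_1$ it gives
\[
\E\|\nabla_xf(\wb)\|^2=\frac{4\lambda^2S_t}{K}\ge\frac{0.9\lambda\eta\sigma^2}{K}
\ge\frac{\lambda\Delta\sigma^2}{5\eps KT}=\frac{\lambda\Delta\sigma^2}{5}\,\eps .
\]
Choosing the harder of the two instances with a Lipschitz Hessian gives $\Omega((KT)^{-1/2}+T^{-2/3})$.

\medskip\noindent
\textbf{Case 2: $\lambda=0$.} Set
\[
m=20T,\qquad q(u)=C\sqrt\eps\,\ell\sqrt{1+\|u\|^4/\rho^4},\qquad
\ell^2=\frac{\sigma^2\Delta^2}{16\eps^2T},\qquad
\rho^2=\sigma^2\sum_{t<t_1}\eta_t^2 .
\]
Cauchy--Schwarz gives $\rho\ge\ell$. Since $q$ is a convex function of $\|u\|^2$, we have $\nabla^2q(u)\succeq\kappa(\|u\|)I$, where
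\[
\kappa(\|u\|)=\frac{2C\sqrt\eps\,\ell\,\|u\|^2}{\rho^4\sqrt{1+\|u\|^4/\rho^4}} .
\]
By Lemma~\ref{lem:W}(iv), $f$ is convex in every layer.

The function $\sqrt{1+\|u\|^4}$ has bounded second and third derivatives, and the terms $q(x_l)$ involve disjoint variables. Hence, uniformly in $m$,
\[
\|\nabla^2f\|=O(\sqrt\eps/\ell)=O(\eps^{3/2}T^{1/2}),\qquad
\|\nabla^3f\|=O(\sqrt\eps/\ell^2)=O(\eps^{5/2}T).
\]
Taking $\eps=c_0T^{-1/3}$ makes $f$ $L$-smooth and gives $2C\sqrt\eps/\ell\le L$. Taking $\eps=c_0T^{-2/5}$ also makes its Hessian $Q$-Lipschitz. In both cases, $\sqrt\eps\,\ell=O((\eps T)^{-1/2})\to0$.

Whenever $S_t\le\rho^2$, we have $0\le\eta_t\kappa(\sqrt{S_t/m})\le1/m$. Induction in~\eqref{eq:S} gives $S_t\le\sum_{j<t}\eta_j^2\sigma_j^2\le\rho^2$. For $t\ge t_1$, it also gives $S_t\ge(1-1/m)^{2T}\rho^2\ge0.9\rho^2$. Thus~\eqref{eq:shell} holds, and Lemma~\ref{lem:trap} gives both entries of the second row.

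\medskip\noindent
\textbf{Case 3: $\lambda<0$.} Fix a smooth nondecreasing $\chi$ that equals the identity on $[0,0.9]$ and is constant on $[1,\infty)$. Let $q(u)=-\alpha\chi(\|u\|^2)$, where $\alpha>0$ is a constant small enough that
\[
\|\nabla^2q\|\le|\lambda|/2,\qquad\|\nabla^3q\|\le Q/2,\qquad\alpha\chi(1)\le\Delta/4 .
\]
In particular, $4\alpha\le L$. Set
\[
m=\ell=1,\qquad\eps=\frac{\alpha\Delta}{4\log T},\qquad\rho^2=\max\{S_{t_1},1\}.
\]
This is well defined because~\eqref{eq:S} does not involve $\rho$ here. For large $T$, Lemma~\ref{lem:W}(iii) gives $\|\nabla^2f\|\le|\lambda|$ and $\|\nabla^3f\|\le Q$.

Since $\kappa\le0$, the sequence $S_t$ is nondecreasing. We show that $S_{t_1}\ge0.9$. Let $t_0$ be the first step with $\tau_{t_0}\ge1/L$. Then $t_0\le t_1$ and $\tau_{t_0}\le2/L$, and Cauchy--Schwarz gives $S_{t_0}\ge\sigma^2/(L^2T)$. If $S_{t_1}<0.9$, then every $t<t_1$ satisfies
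\[
S_{t+1}\ge(1+2\alpha\eta_t)^2S_t\ge e^{2\alpha\eta_t}S_t .
\]
As $\tau_{t_1}\ge(\log T)/\alpha$, it follows that
\[
S_{t_1}\ge\frac{\sigma^2}{L^2T}\,e^{2\log T-4\alpha/L}\ge\frac{\sigma^2T}{eL^2},
\]
which is a contradiction for large $T$. Hence $S_t\ge0.9\rho^2$ for $t\ge t_1$.

From step $t_1$ on, the radius $\sqrt{S_t}$ evolves by the map $a\mapsto a(1-\eta_t\kappa(a))$. This map is nondecreasing because $\eta_t\|\nabla^2q\|\le1$, and it fixes $\rho$ because $\rho\ge1$. Thus $S_t\le\rho^2$. This proves~\eqref{eq:shell}, and Lemma~\ref{lem:trap} gives the last row.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:twin}}
\begin{proof}
In the orthonormal coordinates $a=(w'+w'')/\sqrt2$ and $b=(w'-w'')/\sqrt2$, we have $F_i=f_i(a)+2L\|b\|^2$. The twin problem is therefore $4L$-smooth and has the same $\Delta,\sigma,\zeta$ and $Q$. Its objective $F$ satisfies $\|\nabla F\|\ge\|\nabla f(a)\|$, and its curvature within either layer is at least $2L-L/2=3L/2$. Theorem~\ref{thm:main}(a) gives part (a).

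The upper bound in (b) is also Theorem~\ref{thm:main}(a). For the lower bound, take the instance of Case~3 with $\lambda=-L/4$. It is $(L/4)$-smooth, so its twin, formed with the constant $L/4$, is $L$-smooth and has curvature at least $3L/8$ in each layer. Indep never separates $w'$ from $w''$. Hence $b=0$ in every model, and the $a$-coordinates run Indep on the original instance. Lemma~\ref{lem:trap} gives the bound $\Omega(1/\log T)$.
\end{proof}

\end{document}
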